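\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bigO}{\mathcal{O}}

\title{Travelling Salesman Tours\\with Few Violations of the Adjacent Monge Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The travelling salesman problem is solvable in polynomial time on Monge matrices, but a single violated inequality can destroy the pyramidal structure behind this result. Let $C$ be an explicit finite $n\times n$ cost matrix, not necessarily symmetric, with $s$ negative adjacent mixed differences in the given order of the cities. We compute an optimal tour deterministically in $2^{\bigO(s\log^2(s+2))}n^{\bigO(1)}$ time, whatever the magnitudes of these differences. Under the Exponential Time Hypothesis, no algorithm takes $2^{o(s)}n^{\bigO(1)}$ time.

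The algorithm rests on a proximity theorem. The violations cut the cities into at most $2s+1$ intervals, and we count the arcs between each pair of intervals. For some optimal tour and some optimal assignment, these counts differ by $\bigO(s^2\log^2(s+2))$ in total, independently of $n$. We then solve the subtour patching problem exactly for permutations that translate few intervals, with no bound on the number of subtours.

The parameter $s$ cannot be replaced by the vertex cover number, treewidth, or maximum degree of the graph of negative differences. In particular, the problem is NP-hard for two Monge matrices stacked one above the other.
\end{abstract}

\section{Introduction}

In the travelling salesman problem (TSP), a matrix $C$ gives the cost of moving from city $i$ to city $j$, and we seek a cheapest cyclic permutation of the cities. When $C$ is Monge, some optimal tour is \emph{pyramidal}: it ascends from city $1$ to city $n$ and then descends~\cite{GLS}. Such a tour can be found in linear time~\cite{Park}. We ask whether the problem remains tractable when only a few of the defining inequalities fail.

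Following Chen~\cite{Chen}, write
\[
\Delta C_{p,q}=C(p+1,q)+C(p,q+1)-C(p,q)-C(p+1,q+1)\qquad(1\le p,q<n),
\]
call a cell $(p,q)$ \emph{negative} if $\Delta C_{p,q}<0$, and let $s=s(C)$ count the negative cells. Monge matrices are the case $s=0$. Chen bounds the time for min-plus products and partition recurrences in terms of $s$. For products, he also obtains bounds in terms of the vertex cover number, maximum degree, and treewidth of the bipartite graph $G_-(C)$ that joins row gap $p$ to column gap $q$ for each negative cell.

For tours, even one negative cell has a global effect. For $1\le p<n$ and large $w$, the matrix
\[
C(i,j)=(i-j)^2-w\,\mathbf 1\{i\le p\}\mathbf 1\{j>n-p\}
\]
has $s=1$. Its unique optimal assignment is the rotation $i\mapsto i-p \pmod n$, which has $\gcd(n,p)$ cycles. For $n=2p+1$ the rotation is the optimal tour, and it turns from ascending to descending $p$ times.

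\subsection{Main results}

Rows and columns are indexed by the cities in one given order. All entries, including those on the diagonal, are finite and enter the definition of $s$. Table~\ref{tab:main} lists the results.

\begin{table}[htbp]
\centering\small
\caption{The TSP near Monge matrices. The algorithms are exact and deterministic, and the exponent of $n$ is an absolute constant.}
\label{tab:main}
\begin{tabularx}{\linewidth}{@{}Xll@{}}
\toprule
\textbf{Input}&\textbf{Complexity}&\textbf{Statement}\\
\midrule
$s$ negative cells&$2^{\bigO(s\log^2(s+2))}n^{\bigO(1)}$&Thm.~\ref{thm:main}\\
Monge matrix with $r$ rectangle corrections&$2^{\bigO(r\log^2(r+2))}n^{\bigO(1)}$&Cor.~\ref{cor:rect}\\
Monge matrix with $R$ row intervals rearranged&$2^{\bigO(R\log(R+1))}n^{\bigO(1)}$&Cor.~\ref{cor:perm}\\
$s$ negative cells&no $2^{o(s)}n^{\bigO(1)}$ under ETH&Prop.~\ref{prop:eth}\\
$G_-(C)$ of maximum degree at most $4$&NP-hard&Prop.~\ref{prop:eth}\\
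$G_-(C)$ with a vertex cover of size $1$&NP-hard&Thm.~\ref{thm:star}\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Optimal tours.}
Theorem~\ref{thm:main} shows that the TSP is fixed-parameter tractable in $s$. Under the Exponential Time Hypothesis (ETH), the dependence on $s$ is optimal up to the logarithmic factors in the exponent. To our knowledge, no polynomial algorithm was previously known for any fixed $s\ge1$.

\paragraph{Proximity.}
The negative cells cut the cities into intervals called strips, and the \emph{table} of a permutation counts its arcs from each strip to each strip. Theorem~\ref{thm:prox} bounds the distance between the tables of a suitable optimal tour and optimal assignment by a polynomial in $s$. The two permutations themselves may have no arc in common.

\paragraph{Other parameters.}
Unless $\mathrm P=\mathrm{NP}$, bounding any one of the other three parameters in~\cite{Chen} does not give a polynomial algorithm. The problem is already NP-hard when all negative cells lie between the same two consecutive rows.

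\subsection{Tables and cyclic exchanges}

\paragraph{Fixing the table.}
Each table has a canonical \emph{sorted} permutation, which translates one interval for each nonzero entry. An optimal tour arises from the sorted permutation of its table by joining the cycles along a spanning tree of adjacent transpositions. Its table has only $\bigO(s\log s)$ nonzero entries for $s\ge2$. Since each entry can be as large as $n$, this still leaves too many tables to enumerate.

\paragraph{Moving toward the assignment.}
If the table of the tour is far from that of the assignment, the two permutations determine a cyclic sequence of disjoint row intervals. We select eight rows in each interval so that \emph{every} way of passing their successors forward by at most four places costs no more than the tour. At least one of these exchanges gives a different tour. This freedom lets us keep a single cycle without following the arithmetic that governs the subtours in the example above.

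\paragraph{Joining the cycles.}
All but a few cycles of a sorted permutation lie in a few bands of consecutive translates. Each band is handled by dynamic programming. Once we guess how the bands and the other cycles are connected, each remaining unknown interacts with at most two others.

\subsection{Related work}

\paragraph{Well-solvable cases.}
Matrix classes with a polynomial TSP are surveyed in~\cite{GLS,Survey}, and those defined by four-point conditions are classified in~\cite{DKTW}. Such conditions are imposed throughout the matrix. Subtour patching originates with Gilmore and Gomory~\cite{GG} and was extended to permuted Monge matrices by Burdyuk and Trofimov~\cite{BT} (see~\cite{GLS}). Lemma~\ref{lem:patch} adapts their structure theorem to a fixed table. Burkard, Deineko, and Woeginger~\cite{BDW} show that optimal patching is polynomial when the patching graph is a multitree and NP-hard when it is planar. Our treatment of a single band belongs to this line of work, but our patching graphs need not be multitrees.

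\paragraph{Distance from a tractable class.}
The planar Euclidean TSP is fixed-parameter tractable in the number of points inside the convex hull~\cite{DHOW}. Violations of the triangle inequality have served as a parameter for approximation algorithms~\cite{ZLG}. The parameter $s$ involves neither geometry nor symmetry.

\paragraph{Many visits.}
A matrix that is constant on the blocks of a partition of the cities gives the many-visits TSP of Cosmadakis and Papadimitriou~\cite{CP}. The closest predecessor of our proximity theorem is the one for that problem by Kowalik et al.~\cite[Lemma~3.2]{KLNSW}. Their proof preserves a spanning tree on the classes of cities and cancels the alternating cycles that the tree does not need. In our setting the cities of a strip are not interchangeable, and a tree certifying connectivity has $n-1$ edges. The cyclic exchange takes the place of that argument.

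\section{Preliminaries}

The cities are $[1,n]$, and all intervals consist of integers. A permutation $\pi$ has \emph{arcs} $(i,\pi(i))$, with row $i$ and column $\pi(i)$, and cost $C(\pi)=\sum_iC(i,\pi(i))$. An \emph{assignment} is any permutation, and a \emph{tour} is a permutation with one cycle. Products act from right to left. Multiplying by a transposition merges two cycles if its elements lie in different cycles, and splits a cycle otherwise.

We count additions, subtractions, and comparisons of costs at unit price. For rational inputs, the bit complexity is larger by a factor polynomial in the input length.

\paragraph{Strips.}
For each negative cell $(p,q)$, cut $[1,n]$ after $p$ and after $q$. The resulting intervals $S_1,\dots,S_k$ are the \emph{strips}, and $k\le2s+1$. Summing mixed differences gives
\begin{equation}\label{eq:monge}
C(i,j)+C(i',j')\le C(i,j')+C(i',j)\qquad(i\le i',\ j\le j')
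\end{equation}
whenever $[i,i'-1]\times[j,j'-1]$ contains no negative cell. In particular, \eqref{eq:monge} holds if $i,i'$ lie in one strip or if $j,j'$ lie in one strip.

\paragraph{Tables and sorted permutations.}
A \emph{table} is a nonnegative integer $k\times k$ matrix whose $a$th row and $a$th column both sum to $|S_a|$. The table of $\pi$ is
\[
T^\pi_{ab}=|\{i\in S_a:\pi(i)\in S_b\}|.
\]
A permutation is \emph{sorted} if it and its inverse are increasing on every strip. Each table $T$ belongs to exactly one sorted permutation $\sigma_T$. To construct it, divide the rows of $S_a$ into consecutive parts of sizes $T_{a1},\dots,T_{ak}$, and the columns of $S_b$ into consecutive parts of sizes $T_{1b},\dots,T_{kb}$. Then translate the $b$th row part of $S_a$ onto the $a$th column part of $S_b$. The nonempty row parts are the \emph{runs} of $\sigma_T$, so there is one run per nonzero entry.

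\paragraph{Ties.}
Replace $C(i,j)$ by $C(i,j)-\varepsilon2^{ni+j}$. This adds $\varepsilon2^{np+q}(2^n-1)>0$ to $\Delta C_{p,q}$. For sufficiently small $\varepsilon>0$ the negative cells are unchanged, distinct permutations have distinct costs, and the new optima are also optimal for the original matrix. An algorithm can treat $\varepsilon$ symbolically with polynomial overhead.

Throughout Section~\ref{sec:prox} we use the perturbed matrix. We write $\alpha$ for its unique optimal assignment and $\tau$ for its unique optimal tour. By~\eqref{eq:monge} and uniqueness, $\alpha$ is sorted.

\paragraph{Ranks and subwords.}
Let $r_\pi(p,q)=|\{i\le p:\pi(i)\le q\}|$. Summing the identity
\[
C(i,j)=C(i,n)+C(n,j)-C(n,n)-\sum_{p\ge i,\,q\ge j}\Delta C_{p,q}
\]
over the arcs of $\pi$ gives, with a constant independent of $\pi$,
\begin{equation}\label{eq:rank}
C(\pi)=\mathrm{const}-\sum_{p,q}\Delta C_{p,q}\,r_\pi(p,q).
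\end{equation}
A \emph{reduced word} for $\pi$ expresses it as a product of adjacent transpositions $(p\ \ p+1)$, with as many factors as $\pi$ has inversions. We use the following standard property of the Bruhat order~\cite[Corollary~1.4.8, Theorems~2.1.5 and~2.2.2]{BB}.

\begin{lemma}[Subwords]\label{lem:subword}
If $\pi'$ is the product of a subword of a reduced word for $\pi$, then $r_{\pi'}(p,q)\ge r_\pi(p,q)$ for all $p,q$.
\end{lemma}

\section{Optimal tours and optimal assignments}\label{sec:prox}

\subsection{Patching a sorted permutation}

For a permutation $\sigma$, let $\Gamma_\sigma$ be the graph on the rows in which $x,y$ are adjacent if $|x-y|=1$ or $|\sigma(x)-\sigma(y)|=1$. A \emph{patching} of $\sigma$ is a sequence $e_1,\dots,e_g$ of edges of $\Gamma_\sigma$ that form a spanning tree when each cycle of $\sigma$ is contracted. Regard the edges as transpositions and put $\psi=e_g\cdots e_1$. Then $\sigma\psi$ is a tour, because each factor merges two cycles. Its cost is the \emph{cost of the patching}.

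It is convenient to place a token on each row and swap tokens along $e_1,\dots,e_g$ in this order. The token starting at $x$ ends at $\psi(x)$, and each chosen edge is crossed once in each direction.

\begin{lemma}[The optimal tour is a patching]\label{lem:patch}
Let $\sigma$ be the sorted permutation with table $T^\tau$. Then $\tau$ is the tour of a patching of $\sigma$. If $W$ is an interval inside a run of $\sigma$ and contains neither endpoint of that run, then $\tau(y)\in\sigma(W)$ for all but at most two rows $y\in W$.
\end{lemma}

\begin{proof}
If a permutation is not sorted, we can remove one inversion by multiplying it, on the left or right, by an adjacent transposition within a strip. This preserves its table. Hence
\[
\tau=u_1\cdots u_a\,\sigma\,v_1\cdots v_b,
\]
where the $u_i,v_i$ are adjacent transpositions within strips, and substituting a reduced word for $\sigma$ gives a reduced word for $\tau$. These transpositions connect the cycles of $\sigma$, since otherwise $\tau$ would preserve a nonempty proper set of cities.

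Keep factors that form a spanning tree on the cycles, delete the other $u_i,v_i$, and call the product $\tau'$. We have $u\sigma=\sigma(\sigma^{-1}u\sigma)$, and $\sigma^{-1}u\sigma$ is an edge of $\Gamma_\sigma$ joining the same two cycles as $u$. Thus $\tau'$ is the tour of a patching. It has the same table as $\tau$, so $r_{\tau'}=r_\tau$ at every negative cell. At all other cells, $r_{\tau'}\ge r_\tau$ by Lemma~\ref{lem:subword}. Now~\eqref{eq:rank} gives $C(\tau')\le C(\tau)$, and uniqueness gives $\tau'=\tau$.

A row $x$ that is not an endpoint of its run has only the neighbours $x\pm1$ in $\Gamma_\sigma$. Therefore only two edges leave $W$, and at most two tokens that start in $W$ end outside it.
\end{proof}

\subsection{Sparse tables}

Put
\[
E=5k+4s\lceil\log_2k\rceil=\bigO(1+s\log(s+2)).
\]
The count in the next proof resembles Wilber's alternation bound for search trees~\cite{Wilber}.

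\begin{lemma}[Number of runs]\label{lem:sparse}
Each of $T^\alpha$ and $T^\tau$ has at most $E$ nonzero entries.
\end{lemma}

\begin{proof}
Let $\pi\in\{\alpha,\tau\}$, and build a balanced binary tree whose leaves are the column strips in order. For an internal node $\nu$ with column interval $J_\nu$, let $s_\nu$ count the negative cells $(p,q)$ with $q,q+1\in J_\nu$. Then $\sum_\nu s_\nu\le s\lceil\log_2k\rceil$. A row strip \emph{branches} at $\nu$ if it has arcs of $\pi$ into both children of $\nu$. A row strip with $e$ nonzero table entries branches at exactly $e-1$ nodes.

The $s_\nu$ cells divide the row strips into at most $s_\nu+1$ consecutive groups, each forming a Monge submatrix with $J_\nu$. Suppose that five strips of one group branch at $\nu$. Choose arcs $a_1,a_2$ from the first two strips into the right child, and arcs $b_1,b_2,b_3$ from the last three into the left child. By~\eqref{eq:monge}, exchanging the columns of any $a_i$ and $b_j$ does not increase the cost. For $\pi=\alpha$ this contradicts uniqueness.

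For $\pi=\tau$, deleting $a_1,a_2$ leaves two paths, one of which contains two of the $b_j$. After renaming, the tour meets $a_1,a_2,b_1,b_2$ in this cyclic order. Exchanging the columns of $a_1,b_1$ gives two cycles, one containing $a_2$ and the other $b_2$. Exchanging the columns of $a_2,b_2$ then gives a different tour of no greater cost, again a contradiction.

So at most $4(s_\nu+1)$ strips branch at $\nu$. The table has at most $k+4\sum_\nu(s_\nu+1)\le E$ nonzero entries.
\end{proof}

\subsection{Cyclic exchanges}

\begin{lemma}[A bounded shift that gives a tour]\label{lem:shift}
Let $y_1,\dots,y_N$ be distinct cities, where $N\ge5$ and indices are taken modulo $N$. There is a tour $\tau'\ne\tau$ that agrees with $\tau$ on all other cities and satisfies
\[
\tau'(y_l)\in\{\tau(y_l),\tau(y_{l-1}),\dots,\tau(y_{l-4})\}\qquad\text{for every }l.
\]
\end{lemma}

\begin{proof}
Define $\pi(y_l)=\tau(y_{l-2})$, and let $\pi=\tau$ elsewhere. Every cycle of $\pi$ contains some $y_l$, since a cycle avoiding them would be a proper cycle of $\tau$. Hence some of the pairs $\{y_l,y_{l+1}\}$ with $1\le l<N$ form a spanning tree on the cycles of $\pi$.

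Multiply the corresponding transpositions, applying those with odd $l$ before those with even $l$. The product sends $y_l$ to $y_{\omega(l)}$, where $\omega$ permutes $[1,N]$ and $|\omega(l)-l|\le2$. Composing $\pi$ with this product gives a tour $\tau'$ with $\tau'(y_l)=\tau(y_{\omega(l)-2})$. Finally, $N-4\le\omega(N)-2\le N-2$, so $\tau'(y_N)\ne\tau(y_N)$.
\end{proof}

Let $\sigma$ be the sorted permutation with table $T^\tau$, and put $f=\alpha^{-1}\sigma$. Cut the rows at the boundaries between runs of $\alpha$ and between runs of $\sigma$. Inside a run of $\sigma$, also cut wherever $\sigma(x)$ passes from the image of one run of $\alpha$ to the image of another. By Lemma~\ref{lem:sparse} this gives at most $3E$ intervals, which we call \emph{atoms}. Each atom $A$ lies in a strip, and $\alpha$, $\sigma$, and $f$ are translations on it. Write $f(x)=x+d_A$ for $x\in A$.

The \emph{exit} of $A$ is $\{x\in A:f(x)\notin A\}$. It is an interval of at most $|d_A|$ rows at one end of $A$. Separating each exit from the rest of its atom gives at most $6E$ intervals, called \emph{pieces}. A row $x$ is \emph{deep} if $[x-13,x+13]$ lies in one piece.

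\begin{lemma}[No return to an exit]\label{lem:return}
There is no sequence of deep rows $x_0,\dots,x_m$ with $m\ge1$ and $x_{t+1}=f(x_t)$ such that $x_0$ and $x_m$ lie in the same exit.
\end{lemma}

\begin{proof}
Take a shortest such sequence. Then $m\ge2$, and no exit contains two terms of $x_1,\dots,x_m$.

\emph{Disjoint intervals.}
For $1\le t<m$ let $I_t=[x_t-12,x_t+12]$, and put
\[
I_0=I_m=[\min(x_0,x_m)-12,\ \max(x_0,x_m)+12].
\]
Each $I_t$ lies in one piece and avoids its endpoints. Every maximal stretch of consecutive terms of $x_1,\dots,x_m$ in an atom $A$ ends in the exit of $A$. Hence $A$ contains at most one such stretch. If it contains one, its exit contains a deep row, so $|d_A|\ge27$. It follows that $I_1,\dots,I_m$ are pairwise disjoint. Moreover $f(I_t)\cap I_t=\emptyset$, either because $I_t$ lies in an exit or because $|I_t|=25<|d_A|$. Thus the column intervals $\sigma(I_t)$ and $\alpha(I_t)$ are disjoint.

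\emph{Two inequalities.}
By duality for the assignment problem, we can subtract row and column potentials from $C$ to obtain a matrix $c\ge0$ with $c(i,\alpha(i))=0$ for all $i$. This preserves~\eqref{eq:monge}. Let $\lambda_t$ be the endpoint of $I_t$ whose image under $\alpha$ is nearer to $\sigma(I_t)$, and define
\[
\hat c(x,j)=c(x,j)-c(x,\alpha(\lambda_t))\qquad(x\in I_t).
\]
For rows $h,x,y\in I_t$, with ``between'' allowing equality, we claim that
\begin{align}
0\le\hat c(x,j)&\le\hat c(y,j)&&\text{if $j\in\sigma(I_t)$ and $x$ is between $\lambda_t$ and $y$,}\label{eq:a}\\
\hat c(x,\alpha(h))&\le0&&\text{if $h$ is between $\lambda_t$ and $x$.}\label{eq:b}
\end{align}
Suppose that $\sigma(I_t)$ precedes $\alpha(I_t)$, so $\lambda_t=\min I_t$. All rows involved lie in one strip. In~\eqref{eq:a} we have $j<\alpha(\lambda_t)$, so~\eqref{eq:monge} shows that $\hat c(\cdot,j)$ is nondecreasing on $I_t$. Its first value is $c(\lambda_t,j)\ge0$. In~\eqref{eq:b} we have $\alpha(h)\ge\alpha(\lambda_t)$, so
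\[
\hat c(x,\alpha(h))\le\hat c(h,\alpha(h))=-c(h,\alpha(\lambda_t))\le0.
\]
If $\sigma(I_t)$ follows $\alpha(I_t)$, the same argument applies with both orders reversed.

\emph{The selected rows.}
Let $W_t$ consist of the six rows of $I_t$ farthest from $\lambda_t$, and let $V_t=[x_t,x_t+5]$. For every $0\le t\le m$, the interval $V_t$ lies between $\lambda_t$ and $W_t$ and is disjoint from $W_t$. For $t<m$ we have $\sigma(V_t)=\alpha(V_{t+1})$.

For $0\le t<m$, Lemma~\ref{lem:patch} supplies four rows of $W_t$ that $\tau$ maps into $\sigma(W_t)$ and four rows of $V_t$ that it maps into $\sigma(V_t)$. List these eight rows by decreasing distance from $\lambda_t$, so those of $W_t$ come first. Concatenate the lists for $t=0,\dots,m-1$, and apply Lemma~\ref{lem:shift} to the resulting $8m$ distinct rows to obtain a tour $\tau'\ne\tau$.

\emph{The cost.}
Consider a selected row $x$, and write $j=\tau'(x)=\tau(y)$, where $y$ is at most four places before $x$ in the cyclic list. If $x,y$ belong to the same $I_t$, then~\eqref{eq:a} gives $\hat c(x,j)\le\hat c(y,j)$. Otherwise $y\in V_t$ and $x\in W_{t+1}$ for some $0\le t<m$. Then $j=\alpha(h)$ for some $h\in V_{t+1}$. Applying~\eqref{eq:b} in $I_{t+1}$ and~\eqref{eq:a} in $I_t$ gives
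\[
\hat c(x,j)\le0\le\hat c(y,j).
\]
The correspondence $x\mapsto y$ permutes the selected rows. When we sum these inequalities, all row and column potentials therefore cancel, leaving $C(\tau')\le C(\tau)$. This contradicts uniqueness.
\end{proof}

\subsection{Proximity}

\begin{theorem}[Proximity of tables]\label{thm:prox}
The optimal tour $\tau$ and optimal assignment $\alpha$ selected by the perturbation satisfy
\[
\sum_{a,b}|T^\tau_{ab}-T^\alpha_{ab}|\le1248E^2.
\]
\end{theorem}

\begin{proof}
Each piece has at most $26$ rows that are not deep, giving at most $156E$ such rows in all. Deleting them from the cycles of $f$ leaves at most $156E$ paths and some intact cycles. By Lemma~\ref{lem:return}, an intact cycle meets no exit, and a path meets each of the at most $3E$ exits at most once. The exits therefore contain at most $156E(3E+1)\le624E^2$ rows.

Pair each arc $(x,\sigma(x))$ of $\sigma$ with the arc $(f(x),\sigma(x))$ of $\alpha$. If $x$ is in no exit, then $x$ and $f(x)$ lie in one strip, and the two arcs contribute to the same table entry. Every other pair contributes at most $2$ to the distance between the tables. Since $T^\sigma=T^\tau$, the bound follows.
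\end{proof}

\section{Computing an optimal tour}

\subsection{The cheapest patching}

The next result needs no Monge assumption.

\begin{proposition}[Patching a permutation with few runs]\label{prop:patch}
Let $C$ be any finite $n\times n$ matrix. Suppose that a permutation $\sigma$ is a translation on each of $R$ given intervals, called runs, that partition $[1,n]$. A cheapest patching of $\sigma$ can be found deterministically in $2^{\bigO(R\log(R+1))}n^{\bigO(1)}$ time.
\end{proposition}

\begin{proof}
\emph{Local rules.}
Label each direction of a chosen edge by the starting row of the token that crosses in that direction. Suppose that the chosen edges at row $x$ are used in the order $e_1,\dots,e_d$, with $d\ge1$. Then:
\begin{itemize}
\item the label leaving $x$ on $e_1$ is $x$;
\item the label leaving $x$ on $e_{i+1}$ equals the label entering on $e_i$.
\end{itemize}
Charge the row $C(o,\sigma(x))-C(x,\sigma(x))$, where $o$ is the label entering on $e_d$. The charges sum to $C(\sigma\psi)-C(\sigma)$.

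The chosen edges form a forest on the rows. By induction on leaf edges, any orders at the individual rows are induced by an order of all the edges. By induction along that order, labels obeying the rules are the true token labels. It therefore suffices to choose the edges, the local orders, and labels obeying the rules, with minimum total charge. The \emph{state} of an edge consists of its endpoints and its two labels, so there are $\bigO(n^3)$ states.

\emph{Bands.}
Call the first two and last two rows of each run \emph{pinned}. A cycle of $\sigma$ is \emph{special} if it contains a pinned row, so at most $4R$ cycles are special. If a cycle $Z$ is not special, then $\sigma(x\pm1)=\sigma(x)\pm1$ on $Z$, and the translates $Z\pm1$ are cycles too. The nonspecial cycles thus split into \emph{bands}
\[
Z+1,\ \dots,\ Z+h\qquad(h\ge1),
\]
where $Z$ and $Z+h+1$ are special. Since $Z$ determines the band, there are at most $4R$ bands.

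Every edge of $\Gamma_\sigma$ meeting a band lies in one of its $h+1$ \emph{layers}, the sets of edges between $Z+l$ and $Z+l+1$ for $0\le l\le h$. A patching uses at most one edge of each layer and omits at most one layer of each band. Call a band \emph{complete} if no layer is omitted. Subject to these conditions, the chosen edges form a spanning tree on all cycles exactly when the edges between special cycles, together with one edge for each complete band, form a spanning tree on the special cycles.

The rules and charges on a cycle of a band involve only its two adjacent layers. Prescribe whether the band is complete, and prescribe the state or absence of the edge in its first and last layers. Dynamic programming over the layers then gives the minimum charge within the band, or $+\infty$ if the prescription is infeasible. It stores the state of the current layer and one bit recording an omission, so it takes polynomial time.

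\emph{Types.}
A \emph{terminal} is a row of a special cycle that meets a chosen edge. At most $4R$ chosen edges join two terminals, and at most $8R$ join a terminal to a band. We call these the \emph{outer edges}. There are at most $16R$ terminals.

We use colour coding~\cite{AYZ} to keep the terminals distinct. In $2^{\bigO(R)}n^{\bigO(1)}$ deterministic time, one can construct a family of maps $[1,n]\to[1,16R]$ such that every set of at most $16R$ rows is coloured injectively by some member~\cite{NSS}. For each colouring, we name the terminals by their colours and enumerate a \emph{type}, which specifies:
\begin{enumerate}
\item the colours of the terminals and the special cycle containing each;
\item for each terminal, either its pinned row or the fact that it is unpinned;
\item the outer edges, as pairs of terminals or as pairs of a terminal and a band end, with at most one at each band end;
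\item the order of the edges at each terminal;
\item which bands are complete.
\end{enumerate}
There are $2^{\bigO(R\log(R+1))}$ types. Discard those that fail the spanning tree condition. Also discard those in which a terminal other than a run endpoint has more than two edges, since such a row has degree two in $\Gamma_\sigma$.

\emph{Optimizing a type.}
The unknowns are the states of the outer edges, restricted to edges of $\Gamma_\sigma$ whose endpoints agree with the colouring and the type. We write the total charge as a sum of terms, assigning $+\infty$ to a violated condition. Each band gives a term in at most two unknowns. So does each unpinned terminal: its term requires its edges to use the same row for it and to obey the local rules, and adds its charge.

It remains to treat the pinned terminals. Call an edge with exactly one pinned endpoint a \emph{port}. The type determines every passage of a token through pinned rows, from its start or its entry by a port until it stops or leaves by a port. We can thus eliminate the states of edges with two pinned endpoints, and use one term for each passage. This term is a charge, a prescribed label, or an equality of two labels. It involves two unknowns only if the token enters by one port and leaves by another.

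The pinned endpoint $x$ of a port is adjacent to an unpinned row, so it is not a run endpoint. Hence $x$ has at most two edges, and the port is first or last in their order. If it is first, the token leaving by it starts at $x$. If it is last, the token entering by it stops at $x$. Each port therefore occurs in at most one passage term with two unknowns.

Consequently every remaining unknown occurs in at most two terms with two unknowns, one for each end of its edge. These terms link the unknowns into disjoint paths and cycles. Dynamic programming minimizes their sum in polynomial time, after trying all states of one unknown on each cycle.

Every solution of finite cost describes a patching with that total charge, because different colours give different rows. Conversely, every patching occurs for some colouring and type. The best solution found is therefore a cheapest patching.
\end{proof}

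\subsection{Enumerating the tables}

\begin{theorem}[Tours with few negative differences]\label{thm:main}
For an explicit finite $n\times n$ matrix $C$ with $s=s(C)$, an optimal tour can be computed deterministically in $2^{\bigO(s\log^2(s+2))}n^{\bigO(1)}$ time.
\end{theorem}

\begin{proof}
The algorithm has three steps.
\begin{enumerate}
\item Find the negative cells and the strips, and compute the optimal assignment $\alpha$ of the perturbed matrix by the Hungarian method.
\item Enumerate the tables $T$ with at most $E$ nonzero entries and $\sum_{a,b}|T_{ab}-T^\alpha_{ab}|\le1248E^2$.
\item For each such $T$, find a cheapest patching of $\sigma_T$. Return the best tour obtained.
\end{enumerate}
By Lemma~\ref{lem:sparse} and Theorem~\ref{thm:prox}, the table $T^\tau$ is enumerated. By Lemma~\ref{lem:patch}, its sorted permutation has a patching of cost $C(\tau)$. Every candidate is a tour, so the output is optimal.

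There are at most $(k^2+1)^E$ supports, and at most $2496E^2+1$ values for each entry in a support. As $k\le E$, this gives $2^{\bigO(E\log E)}$ tables. Each $\sigma_T$ has at most $E$ runs, so Proposition~\ref{prop:patch} treats it in $2^{\bigO(E\log E)}n^{\bigO(1)}$ time. Substituting the bound on $E$ completes the proof.
\end{proof}

\section{Applications}

\subsection{Rectangle corrections and side constraints}

\begin{corollary}[Monge costs with interval rules]\label{cor:rect}
Let $M$ be an explicit finite Monge matrix. Each of the following problems can be solved in $2^{\bigO(r\log^2(r+2))}n^{\bigO(1)}$ time.
\begin{enumerate}
\item Find an optimal tour for $M(i,j)+\sum_{\ell=1}^rw_\ell\mathbf 1\{i\in I_\ell\}\mathbf 1\{j\in J_\ell\}$, where $I_\ell,J_\ell$ are intervals and the weights have arbitrary signs.
\item Find a cheapest tour for $M$ subject to $r$ constraints, each prescribing an arc or forbidding a rectangle of arcs, or report that none exists.
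\end{enumerate}
\end{corollary}

\begin{proof}
A rectangle changes mixed differences only at its four corners and decreases at most two of them, so $s\le2r$, as in~\cite[Lemma~4.1]{Chen}. For the second problem, take $w>2n\max_{i,j}|M(i,j)|$, add $w$ on each forbidden rectangle, and subtract $w$ on each prescribed arc. Every feasible tour is then cheaper than every infeasible one.
\end{proof}

The first problem includes sequencing jobs with changeover cost $\phi(y_j-x_i)$ and $r$ interval surcharges or discounts, where $\phi$ is convex and both coordinate sequences are nondecreasing in the job order. In the second, prescribing the single arc $(b,a)$ gives a shortest Hamiltonian path from $a$ to $b$ in any Monge matrix in polynomial time. \c{C}ela, Deineko, and Woeginger~\cite{CDW} solve that path problem for symmetric Demidenko matrices, which include the symmetric Monge matrices.

\subsection{Permuted Monge matrices}

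\begin{corollary}[Rearranged row intervals]\label{cor:perm}
Let $C(i,j)=M(\sigma(i),j)$, where $M$ is a finite Monge matrix and the given permutation $\sigma$ is a translation on each of $R$ intervals partitioning $[1,n]$. An optimal tour for $C$ can be found in $2^{\bigO(R\log(R+1))}n^{\bigO(1)}$ time.
\end{corollary}

\begin{proof}
Write an optimal tour as $\omega\sigma$, so its cost is $M(\omega)$. As in Lemma~\ref{lem:patch}, a reduced word for $\omega$ has a subword forming a spanning tree on the cycles of $\sigma$. Its product $\omega'$ makes $\omega'\sigma$ the tour of a patching. Lemma~\ref{lem:subword} and~\eqref{eq:rank} give $M(\omega')\le M(\omega)$, and Proposition~\ref{prop:patch} applies.
\end{proof}

\section{Lower bounds and the graph of negative differences}

\subsection{Sparse digraphs}

\begin{proposition}[Support size and maximum degree]\label{prop:eth}
Under ETH, the TSP has no $2^{o(s)}n^{\bigO(1)}$-time algorithm. It is NP-hard when $G_-(C)$ has maximum degree at most $4$. Both statements hold for matrices with entries in $\{0,1\}$.
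\end{proposition}

\begin{proof}
For a digraph with $m$ arcs, let $C(i,j)=0$ on the arcs and $C(i,j)=1$ elsewhere. Tours of cost zero are Hamiltonian cycles. Every negative cell has the form $(i-1,j)$ or $(i,j-1)$ for an arc $(i,j)$, so $s\le2m$. Under ETH, Hamiltonicity cannot be decided in $2^{o(n+m)}$ time (\cite{IPZ}; see~\cite[Chapter~14]{Cygan}). It is also NP-complete for digraphs with all indegrees and outdegrees at most two~\cite{Plesnik}. For these digraphs, each row or column gap contains at most four negative cells.
\end{proof}

\subsection{Two stacked Monge matrices}

Sarvanov~\cite{Sarvanov} proved that the TSP is NP-hard for product matrices $C(i,j)=a_ib_j$ with integer vectors $a,b$ (see also~\cite{GLS,Survey}). We move all the violations of such an instance into one row gap. The encoding uses the correspondence between periodic binary words and permutations with one descent, due to Gessel and Reutenauer~\cite{GR} and familiar from the Burrows--Wheeler transform.

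\begin{theorem}[One row gap]\label{thm:star}
The TSP is NP-hard for integer matrices whose negative cells all lie in one row gap. In particular, it is NP-hard when $G_-(C)$ has vertex cover number and treewidth at most one.
\end{theorem}

\begin{proof}
Given $a,b\in\mathbb Z^n$, put $x_i=a_i$ and $y_j=-b_j$. The matrix $(x_i-y_j)^2=2a_ib_j+a_i^2+b_j^2$ has the same optimal tours as $a_ib_j$. Renumber the cities so that $y_1\le\dots\le y_n$, and choose a permutation $\pi$ with $x_{\pi^{-1}(1)}\le\dots\le x_{\pi^{-1}(n)}$.

Let $\mathrm{bin}(i)$ be the binary expansion of $i$ with $\beta=\lceil\log_2(n+1)\rceil$ digits. Define the codeword $w_i=0^{\beta+1}\,1\,\mathrm{bin}(i)\,1$, of length $\ell=2\beta+3$. For $0\le t<\ell$, create a city $(i,t)$, and associate with it the infinite word $w_iw_{\pi(i)}w_{\pi^2(i)}\cdots$ with its first $t$ letters deleted.

The block $0^{\beta+1}$ occurs only at the start of a codeword. Its first occurrence determines $t$, and the first complete codeword then determines $i$. The $n\ell$ words are therefore distinct. Number the new cities in lexicographic order of their words, so that $(i,0)$ receives number $i$.

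Deleting the first letter defines a permutation $\sigma$. It maps $(i,t)$ to $(i,t+1)$ for $t<\ell-1$, and $(i,\ell-1)$ to $(\pi(i),0)$. It is increasing on the words that begin with $0$ and on those that begin with $1$, so it has at most one descent.

Let $U\ge1$ be an integer bound on all $|x_i|,|y_i|$, and put $H=3nU$. Define nondecreasing sequences by
\[
(X_j,Y_j)=\begin{cases}(x_{\pi^{-1}(j)},\,y_j)&j\le n,\\(jH,\,jH)&n<j\le n\ell,\end{cases}
\]
and let $C'(u,v)=(X_{\sigma(u)}-Y_v)^2$. Then
\[
\Delta C'_{p,q}=2(X_{\sigma(p+1)}-X_{\sigma(p)})(Y_{q+1}-Y_q),
\]
which can be negative only when $p$ is the descent of $\sigma$.

For $t<\ell-1$, the arc from $(i,t)$ to $(i,t+1)$ costs zero, and every other arc leaving $(i,t)$ costs at least $H^2$. The arc from $(i,\ell-1)$ to $(j,0)$ costs $(x_i-y_j)^2$. Tours that traverse every chain $(i,0),\dots,(i,\ell-1)$ thus correspond to the original tours, with equal costs. These costs are at most $4nU^2<H^2$, so every optimal tour has this form.
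\end{proof}

\section{Conclusions and open problems}

A bounded number of violated adjacent Monge inequalities leaves the TSP solvable in polynomial time, with a degree independent of that number. The violations may change an optimal tour throughout the matrix, but an optimal assignment determines its table up to an error depending only on $s$. Three questions remain.
\begin{enumerate}
\item \textbf{Dependence on $s$.} Is there a $2^{\bigO(s)}n^{\bigO(1)}$-time algorithm? One logarithmic factor in our exponent comes from Lemma~\ref{lem:sparse}, and the other from enumerating tables and types.
\item \textbf{Dependence on $n$.} The polynomial in Proposition~\ref{prop:patch} has high degree, which we have not tried to reduce. Given an entry oracle and the negative cells, is $g(s)\,n\operatorname{polylog}n$ time possible for some function $g$?
\item \textbf{The order of the cities.} Our algorithm uses the given order. Is finding an order with at most $s$ negative cells fixed-parameter tractable in $s$?
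\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{AYZ} N. Alon, R. Yuster, and U. Zwick. Color-coding. \emph{J. ACM} 42 (1995), 844--856.
\bibitem{BB} A. Bj\"orner and F. Brenti. \emph{Combinatorics of Coxeter Groups}. Springer, 2005.
\bibitem{BT} V. Ya. Burdyuk and V. N. Trofimov. Generalization of the results of Gilmore and Gomory on the solution of the traveling salesman problem. \emph{Engineering Cybernetics} 14 (1976), 12--18.
\bibitem{Survey} R. E. Burkard, V. G. Deineko, R. van Dal, J. A. A. van der Veen, and G. J. Woeginger. Well-solvable special cases of the traveling salesman problem: a survey. \emph{SIAM Review} 40 (1998), 496--546.
\bibitem{BDW} R. E. Burkard, V. G. Deineko, and G. J. Woeginger. The travelling salesman problem on permuted Monge matrices. \emph{J. Comb. Optim.} 2 (1998), 333--350.
\bibitem{CDW} E. \c{C}ela, V. G. Deineko, and G. J. Woeginger. Travelling salesman paths on Demidenko matrices. arXiv:2009.14746, 2020.
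\bibitem{Chen} Y. Chen. Min-plus products and dynamic programming with few violations of the adjacent Monge inequalities. arXiv:2611.34733, 2026.
\bibitem{CP} S. S. Cosmadakis and C. H. Papadimitriou. The traveling salesman problem with many visits to few cities. \emph{SIAM J. Comput.} 13 (1984), 99--108.
\bibitem{Cygan} M. Cygan et al. \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{DHOW} V. G. Deineko, M. Hoffmann, Y. Okamoto, and G. J. Woeginger. The traveling salesman problem with few inner points. \emph{Oper. Res. Lett.} 34 (2006), 106--110.
\bibitem{DKTW} V. G. Deineko, B. Klinz, A. Tiskin, and G. J. Woeginger. Four-point conditions for the TSP: the complete complexity classification. \emph{Discrete Optim.} 14 (2014), 147--159.
\bibitem{GR} I. M. Gessel and C. Reutenauer. Counting permutations with given cycle structure and descent set. \emph{J. Combin. Theory Ser. A} 64 (1993), 189--215.
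\bibitem{GG} P. C. Gilmore and R. E. Gomory. Sequencing a one state-variable machine: a solvable case of the traveling salesman problem. \emph{Oper. Res.} 12 (1964), 655--679.
\bibitem{GLS} P. C. Gilmore, E. L. Lawler, and D. B. Shmoys. Well-solved special cases. In \emph{The Traveling Salesman Problem}, Wiley, 1985, 87--143.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63 (2001), 512--530.
\bibitem{KLNSW} \L. Kowalik, S. Li, W. Nadara, M. Smulewicz, and M. Wahlstr\"om. Many visits TSP revisited. arXiv:2005.02329, 2020.
\bibitem{NSS} M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In \emph{Proc. FOCS}, 1995, 182--191.
\bibitem{Park} J. K. Park. A special case of the $n$-vertex traveling-salesman problem that can be solved in $O(n)$ time. \emph{Inform. Process. Lett.} 40 (1991), 247--254.
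\bibitem{Plesnik} J. Plesn\'ik. The NP-completeness of the Hamiltonian cycle problem in planar digraphs with degree bound two. \emph{Inform. Process. Lett.} 8 (1979), 199--201.
\bibitem{Sarvanov} V. I. Sarvanov. On the complexity of minimizing a linear form on a set of cyclic permutations. \emph{Soviet Math. Dokl.} 22 (1980), 118--120.
\bibitem{Wilber} R. Wilber. Lower bounds for accessing binary search trees with rotations. \emph{SIAM J. Comput.} 18 (1989), 56--67.
\bibitem{ZLG} J. Zhou, P. Li, and J. Guo. Parameterized approximation algorithms for TSP. In \emph{Proc. ISAAC}, 2022.
\end{thebibliography}

\end{document}
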